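# A short proof of the VC bound for a learning system with forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract** Akaho stated that a learning system which discounts old samples at the rate $1-\alpha$ has generalization error $O(\sqrt{h\alpha})$, for i.i.d. samples and binary functions of VC dimension $h$. The difficulty of this bound is that it has no logarithmic factor. We prove it without chaining, covering numbers or packing numbers, which are replaced by one Taylor expansion and one induction. The constants printed in the original theorem are shown to be false. Our bound has the same form with corrected constants, and it holds for every $0<\alpha<1$. We also correct the companion bound for small empirical risk.

## 1 Introduction

A learning system with forgetting gives a sample of age $i$ a weight proportional to $(1-\alpha)^i$. Its memory thus holds about $1/\alpha$ samples, and it should generalize like an ordinary learner with that many. Akaho [1] expressed this as a bound of order $\sqrt{h\alpha}$ for i.i.d. samples, and outlined an argument based on a normal approximation.

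Counting dichotomies, as Vapnik and Chervonenkis did [2], loses a logarithmic factor. The established way to remove it is due to Dudley [3] (see also [4]). After the dichotomies have been counted, it takes three more steps:

(1) a bound on packing numbers is proved by a separate probabilistic argument,

(2) nets are built at all scales, and each function is split into a chain of increments,

(3) a maximal inequality is applied at each scale, and the results are summed.

This method also works for weighted samples. The simplest earlier proofs that we know all use chaining [5, 6, 7], and a recent account is given in [8].

In this paper, we avoid these steps by rounding the weights instead of approximating the functions. Each small weight is randomly raised or set to zero, so that its mean square is preserved. This changes the expected maximum very little, and once all surviving weights are large the bound is trivial.

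The effect of one rounding is estimated by Lindeberg's replacement method for a smoothed maximum, as in Chatterjee [9, Theorem 1.4]. Repeated thinning of a sample is familiar from discrepancy theory [10], and an analogous passage to a random subset of coordinates appears in Samorodnitsky's entropy inequality [11]. What is new here, to our knowledge, is the use of these ideas to obtain the VC bound without the logarithm.

## 2 Weighted risk and VC dimension

Let $(\boldsymbol x_i,y_i)$, $i=0,1,\dots$, be i.i.d. samples with $y_i\in\{0,1\}$, where $i$ is the age of the sample. For a class of functions $f(\boldsymbol x,\boldsymbol w)\in\{0,1\}$, the loss and the expected risk are

$$\ell_i(\boldsymbol w)=(y_i-f(\boldsymbol x_i,\boldsymbol w))^2,\qquad R(\boldsymbol w)=\mathrm E\,\ell_i(\boldsymbol w).$$

As usual, suprema over $\boldsymbol w$ are assumed to be measurable. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and the $\epsilon_i$ are uniform random signs, independent of each other and of everything else.

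**Definition 1** *A class of two-valued functions shatters a finite set if it realizes every dichotomy of that set. Its **VC dimension** is the largest size of a shattered set. Vectors in $\{-1,1\}^m$ are regarded as functions of the coordinate.*

**Definition 2** *For $0<\alpha<1$, put $p_i=\alpha(1-\alpha)^i$. The **weighted empirical risk** and its scale $\sigma$ are given by*

$$R_{\rm emp}(\boldsymbol w)=\sum_{i=0}^\infty p_i\,\ell_i(\boldsymbol w),\qquad \sigma^2=\sum_{i=0}^\infty p_i^2=\frac{\alpha}{2-\alpha}.\tag{1}$$

The proof of the main theorem quotes two standard facts, both of which the chaining proof also uses.

*Sauer's lemma* [12]. If $V\subseteq\{-1,1\}^m$ has VC dimension at most $h$, then $|V|\le\sum_{j\le h}\binom mj$. By the binomial theorem, it follows that

$$|V|\le\theta^{-h}(1+\theta)^m\le\theta^{-h}e^{\theta m}\qquad(0<\theta\le1).\tag{2}$$

*McDiarmid's inequality* [13]. Let $X$ be a function of finitely many independent variables, and suppose that changing the $i$th variable changes $X$ by at most $c_i$. Then $\Pr[X>\mathrm EX+t]\le\exp(-2t^2/\sum c_i^2)$ for $t>0$.

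## 3 Main result

**Theorem 1** *In the setting of section 2, let the class have VC dimension $h\ge1$, and let $\alpha,\delta\in(0,1)$. With probability at least $1-\delta$, every $\boldsymbol w$ satisfies*

$$R(\boldsymbol w)\le R_{\rm emp}(\boldsymbol w)+\kappa,\qquad \kappa=\left(10\sqrt h+\sqrt{\tfrac12\log\tfrac1\delta}\right)\sqrt{\frac{\alpha}{2-\alpha}}.\tag{3}$$

*The same statement holds with $R$ and $R_{\rm emp}$ interchanged.*

Hence, if $\boldsymbol w_{\rm emp}$ minimizes $R_{\rm emp}$ and $\boldsymbol w_0$ minimizes $R$, the generalization error $R(\boldsymbol w_{\rm emp})-R(\boldsymbol w_0)$ is at most $2\kappa$ with probability at least $1-2\delta$. For fixed $\delta$, this is $O(\sqrt{h\alpha})$.

For comparison, Theorem 1 of [1] asserts for sufficiently small $\alpha$ that

$$R(\boldsymbol w)<R_{\rm emp}(\boldsymbol w)+\sqrt{\frac{h\log2e-\log\delta}{4(2-\alpha)}\,\alpha}+4\sqrt2\,\alpha(1-\alpha)^h.\tag{4}$$

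Since $100/\log 2e+1/2<64$, the Cauchy–Schwarz inequality shows that (3) implies (4) with the square root multiplied by 16. Neither the last term nor the restriction on $\alpha$ is needed. Some change of constant is unavoidable, because **(4) is false as printed** (Examples 1 and 2 below).

Theorem 2 of [1] is a companion bound for small empirical risk. It implies that $R(\boldsymbol w)\le C(h,\delta)\,\alpha$ whenever $R_{\rm emp}(\boldsymbol w)\le\alpha$, which is false for every constant $C(h,\delta)$ (Example 3). For completeness we record a valid version, which has a logarithmic factor.

**Theorem 2** *Under the assumptions of Theorem 1, suppose that $h\alpha\le1$, and put $L=h\log\frac{2e}{h\alpha}+\log\frac1\delta$. With probability at least $1-\delta$, every $\boldsymbol w$ satisfies*

$$R(\boldsymbol w)\le R_{\rm emp}(\boldsymbol w)+\frac{9\alpha L}{2}\left(1+\sqrt{1+\frac{4R_{\rm emp}(\boldsymbol w)}{9\alpha L}}\right).\tag{5}$$

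## 4 Mathematical analysis

### Proof of Theorem 1

Fix a nonempty set $V\subseteq\{-1,1\}^n$. For weights $a\in[0,\infty)^n$, put

$$r(a)=\mathrm E\max_{v\in V}\sum_i\epsilon_ia_iv_i,$$

and let $N(a)$ be the number of distinct restrictions of members of $V$ to $\{i:a_i>0\}$.

Given $s>0$, we round $a$ to a random vector $b$ as follows. Entries $a_i\ge s$ are kept. Each entry $a_i<s$ independently becomes $s$ with probability $a_i^2/s^2$, and $0$ otherwise. Thus $\mathrm E\,b_i^2=a_i^2$, and every nonzero entry of $b$ is at least $s$.

**Lemma 1** *For every $\lambda>0$,*

$$r(a)\le\mathrm E\,r(b)+\frac{\log N(a)}{\lambda}+\frac{\lambda^3s^2\|a\|^2}{9}.\tag{6}$$

*Proof.* Delete the coordinates with $a_i=0$, so that $|V|=N(a)$. The function $F(u)=\log\sum_{v\in V}e^{\langle u,v\rangle}$ lies between $\max_v\langle u,v\rangle$ and $\max_v\langle u,v\rangle+\log N(a)$. In any single coordinate it has the form $g(t)=\log(Ae^t+Be^{-t})$ with $A,B\ge0$. Differentiation gives $g''=1-(g')^2\in[0,1]$, and hence

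$$g''''=4g''-6(g'')^2\in[-2,\tfrac23].$$

Put $\xi_i=\lambda\epsilon_ia_i$ and $\eta_i=\lambda\epsilon_ib_i$. If $a_i\ge s$, they are equal. Otherwise their first three moments agree, and both fourth moments are at most $\lambda^4s^2a_i^2$. Taylor's formula at $0$ therefore gives

$$\mathrm E\,g(\xi_i)-\mathrm E\,g(\eta_i)\le\frac{\frac23+2}{24}\,\lambda^4s^2a_i^2=\frac{\lambda^4s^2a_i^2}{9}.$$

Replace $\xi_i$ by $\eta_i$ one coordinate at a time, conditioning on the other coordinates. We obtain $\mathrm EF(\xi)\le\mathrm EF(\eta)+\lambda^4s^2\|a\|^2/9$. Since $\lambda r(a)\le\mathrm EF(\xi)$ and $\mathrm EF(\eta)\le\lambda\,\mathrm E\,r(b)+\log N(a)$, (6) follows. ∎

**Lemma 2** *If $V$ has VC dimension at most $h$, where $h\ge1$, then $r(a)\le10\sqrt h\,\|a\|$.*

*Proof.* We show by induction on $k$ that, whenever all nonzero entries of $a$ are at least $4^{-k}$,

$$r(a)\le\|a\|^2+3\sum_{j=1}^k\frac{\|a\|^2+jh}{2^j}.\tag{7}$$

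For $k=0$ we have $r(a)\le\sum_i a_i\le\|a\|^2$.

For $k\ge1$, the vector $a$ has at most $16^k\|a\|^2$ nonzero entries. As $\log16<3$, inequality (2) with $\theta=16^{-k}$ gives $\log N(a)\le3kh+\|a\|^2$. Lemma 1 with $s=4^{1-k}$ and $\lambda=2^k$ now yields

$$r(a)\le\mathrm E\,r(b)+\frac{3kh+\|a\|^2+\frac{16}9\|a\|^2}{2^k}\le\mathrm E\,r(b)+3\,\frac{\|a\|^2+kh}{2^k}.$$

The case $k-1$ applies to every value of $b$, and $\mathrm E\|b\|^2=\|a\|^2$. This proves (7).

Every $a$ is covered by some $k$. Since $\sum_{j\ge1}2^{-j}=1$ and $\sum_{j\ge1}j2^{-j}=2$, we get $r(a)\le4\|a\|^2+6h$. This is the assertion when $\|a\|^2=h$, and the general case follows by scaling $a$. ∎

It remains to apply the usual symmetrization. Put $X_n=\sup_{\boldsymbol w}\sum_{i<n}p_i(R-\ell_i)$, where the argument $\boldsymbol w$ is omitted, and let $\ell_i'$ be the losses on an independent copy of the samples. By Jensen's inequality, and because each sample may be exchanged with its copy,

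$$\mathrm EX_n\le\mathrm E\sup_{\boldsymbol w}\sum_{i<n}\epsilon_ip_i(\ell_i'-\ell_i)\le2\,\mathrm E\sup_{\boldsymbol w}\sum_{i<n}\epsilon_ip_i\ell_i=\mathrm E\sup_{\boldsymbol w}\sum_{i<n}\epsilon_ip_i(2\ell_i-1).$$

For fixed samples, the vectors $(2\ell_i(\boldsymbol w)-1)_{i<n}$ arise from $(f(\boldsymbol x_i,\boldsymbol w))_{i<n}$ by renaming the two values in each coordinate. They therefore form a set of VC dimension at most $h$, and Lemma 2 gives $\mathrm EX_n\le10\sqrt h\,\sigma$.

Changing sample $i$ changes $X_n$ by at most $p_i$, so McDiarmid's inequality gives $\Pr[X_n>\kappa]\le\delta$. Finally, $X_n$ differs from $\sup_{\boldsymbol w}(R-R_{\rm emp})$ by at most $(1-\alpha)^n$, and (3) follows from Fatou's lemma. Replacing $\ell_i$ by $1-\ell_i$ gives the other direction. This completes the proof of Theorem 1. ∎

### Proof of Theorem 2

We claim no new method here. The proof is the classical argument for relative deviations [14], combined with summation by parts.

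Fix $0<c<1$ and put $D_n=\sup_{\boldsymbol w}\sum_{i\le n}[R-\ell_i-c(R+\ell_i)]$. Symmetrization gives

$$\mathrm E\,e^{2cD_n}\le\mathrm E\sup_{\boldsymbol w}\prod_{i\le n}\exp\left(2c\,\epsilon_i(\ell_i'-\ell_i)-2c^2(\ell_i'+\ell_i)\right).$$

For a fixed pattern of losses, each factor has mean at most 1 over $\epsilon_i$, because $\cosh2c\le e^{2c^2}$. By (2) with $\theta=h\alpha/2$, the $2(n+1)$ samples admit at most $e^{G_n}$ patterns, where $G_n=h\log\frac2{h\alpha}+h\alpha(n+1)$. Thus $\mathrm E\,e^{2cD_n-G_n}\le1$.

Since $p_i=\alpha\sum_{n\ge i}p_n$ and $\sum_n p_n(n+1)=1/\alpha$, we have

$$D:=\sup_{\boldsymbol w}\,[R-R_{\rm emp}-c(R+R_{\rm emp})]\le\alpha\sum_np_nD_n,\qquad G:=\sum_np_nG_n=h\log\frac{2e}{h\alpha}.$$

As $\sum_np_n=1$, convexity gives $\mathrm E\,e^{2cD/\alpha-G}\le1$. Apply Markov's inequality with failure probability $c\delta$ for each $c=\frac12,\frac14,\dots$. With probability at least $1-\delta$, all these $c$ and all $\boldsymbol w$ satisfy

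$$R-R_{\rm emp}\le c(R+R_{\rm emp})+\frac{\alpha}{2c}\left(L+\log\frac1c\right).\tag{8}$$

We deduce that $R-R_{\rm emp}\le3\sqrt{\alpha LR}$. This is trivial unless $R>R_{\rm emp}$ and $R>9\alpha L$. In that case put $\rho=\sqrt{\alpha L/R}<1/3$, and take the value of $c$ that lies in $(\rho/2,\rho]$. Then $c\ge\sqrt{h\alpha}/2$, so $\log(1/c)\le L$. The right side of (8) is thus at most $2cR+\alpha L/c\le3\sqrt{\alpha LR}$. Solving the resulting quadratic inequality gives (5). ∎

### Counterexamples to the printed bounds

In each example, the class and the distribution stay fixed as $\alpha\to0$. The central limit theorem applies to $(R-R_{\rm emp})/\sigma$ at any finite set of parameters, because $\max_ip_i/\sigma=\alpha/\sigma\to0$. For the same reason, the last term of (4) is $o(\sigma)$.

**Example 1 (the coefficient of $\log\delta$).** Take any class, and let $y$ be a fair coin independent of $\boldsymbol x$. For a fixed $\boldsymbol w$, the variable $2(R-R_{\rm emp})/\sigma$ tends in law to a standard normal variable $Z$. A deviation bound of the form $\sigma\bigl(C(h)+\sqrt{\beta\log(1/\delta)}\bigr)+o(\sigma)$ is therefore violated at $\boldsymbol w$ with limiting probability

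$$\Pr\left[Z>2C(h)+2\sqrt{\beta\log(1/\delta)}\right]=\delta^{2\beta+o(1)}\qquad(\delta\to0).$$

If $\beta<1/2$, this exceeds $\delta$ for small $\delta$. Inequality (4) would give such a bound with $\beta=1/4$, so it is false. The value $\beta=1/2$ in (3) is the best possible.

**Example 2 (the coefficient of $h$).** Let $x$ be uniform on $[0,1)$ and $y=0$. Take the indicators of the sets $\bigcup_{j=0}^{h-1}[j/h,(j+t_j)/h)$ with rational $t_j\in[0,1]$. This class has VC dimension $h$. The finite-dimensional laws of $(R-R_{\rm emp})/\sigma$ tend to those of

$$\frac1{\sqrt h}\sum_jB_j(t_j)-\frac Zh\sum_jt_j,\qquad Z=\frac1{\sqrt h}\sum_jB_j(1),$$

where the $B_j$ are independent standard Brownian motions. The supremum of this process is at least $h^{-1/2}\sum_j\max_{[0,1]}B_j-|Z|$. After division by $\sqrt h$, this lower bound tends in probability to $\sqrt{2/\pi}>0.79$ as $h\to\infty$. The corresponding constant in (4) is $\frac12\sqrt{\log2e}<0.66$. Thus, for every $\delta\in(0,1)$ and every sufficiently large $h$, (4) fails for all small $\alpha$.

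**Example 3 (small empirical risk).** With the same distribution, take the indicators of intervals with rational endpoints, so that $h=2$. Fix any $K>0$, and divide $[0,1)$ into $M=\lfloor1/(K\alpha)\rfloor$ equal cells. By the coupon collector theorem, the newest $n=\lceil\frac12M\log M\rceil$ samples miss some cell with probability tending to 1.

The first such cell has $R=1/M\ge K\alpha$. The older samples are independent of its choice, so its $R_{\rm emp}$ has conditional mean $(1-\alpha)^n/M=o(\alpha)$. Hence, with probability tending to 1, some $\boldsymbol w$ has $R_{\rm emp}\le\alpha$ and $R\ge K\alpha$. Since $K$ is arbitrary, no choice of constants repairs Theorem 2 of [1].

## 5 Concluding remarks and future works

We have obtained the $O(\sqrt{h\alpha})$ bound directly from the number of dichotomies. A geometric series remains in the proof, but it runs over the sizes of the weights, and no distance between functions is ever used.

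The proof of Theorem 1 does not depend on the exponential form of the weights. For any fixed nonnegative weights $p_i$ with sum 1, it gives (3) with $\|p\|$ in place of $\sqrt{\alpha/(2-\alpha)}$. In particular, equal weights on $m$ samples give the classical $O(\sqrt{h/m})$ bound.

The constant 10 was chosen to keep the arithmetic short. Example 2 shows that it cannot be lowered below $\sqrt{2/\pi}$, and we have not determined its best value. As in [1], all samples come from one distribution, and a changing environment is not treated.

## References

[1] S. Akaho: VC dimension theory for a learning system with forgetting. *Proc. International Joint Conference on Neural Networks*, 1993.

[2] V.N. Vapnik and A.Ya. Chervonenkis: On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, Vol. 16, pp. 264–280, 1971.

[3] R.M. Dudley: Central limit theorems for empirical measures. *Ann. Probab.*, Vol. 6, pp. 899–929, 1978.

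[4] M. Talagrand: Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, Vol. 22, pp. 28–76, 1994.

[5] P.M. Long: The complexity of learning according to two models of a drifting environment. *Machine Learning*, Vol. 37, pp. 337–354, 1999.

[6] R. Vershynin: *High-Dimensional Probability*, Chapter 8. Cambridge University Press, 2018.

[7] G. Zhang: The optimal sample complexity of pointwise replicable agnostic learning, Lemma S3.3. arXiv:2610.25062, 2026.

[8] N. Alon, S. Hanneke, S. Moran and T. Waknine: Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[9] S. Chatterjee: A simple invariance theorem. arXiv:math/0508213, 2005.

[10] J. Matoušek, E. Welzl and L. Wernisch: Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, Vol. 13, pp. 455–466, 1993.

[11] A. Samorodnitsky: On the entropy of a noisy function. *IEEE Trans. Inform. Theory*, Vol. 62, pp. 5446–5464, 2016.

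[12] N. Sauer: On the density of families of sets. *J. Combin. Theory Ser. A*, Vol. 13, pp. 145–147, 1972.

[13] C. McDiarmid: On the method of bounded differences. *Surveys in Combinatorics*, pp. 148–188, Cambridge University Press, 1989.

[14] V.N. Vapnik: *Estimation of Dependences Based on Empirical Data.* Springer-Verlag, 1982.
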